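# Optimal circuit synthesis for generalized coherent states from single-copy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a method that learns an unknown generalized coherent state and returns a circuit that prepares it, for every semisimple Lie algebra and every irreducible representation. Let $D$ be the complex dimension of the manifold of these states, which is less than half the dimension of the algebra. For precision $\epsilon$ and confidence level $1-\delta$, the method uses $\mathcal O((D+\log(1/\delta))/\epsilon^2+\sqrt D\log(1/\delta))$ copies. They are measured one at a time and without adaptivity. The first term is necessary even for joint measurements on all copies. The classical processing takes polynomial time and outputs $D$ simple unitaries, the least possible number at high precision. We also treat projective measurements of observables in the algebra, and show that $\Theta(D/\epsilon)$ uses of a preparation unitary and its inverse are necessary and sufficient at constant confidence.

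## I. INTRODUCTION

Learning an unknown pure state from measurements is a basic step in checking that a quantum device works. Without prior information, the number of copies grows linearly with the Hilbert space dimension [1]. Far fewer suffice for matrix product states [2] and stabilizer states [3], where the result can be given as a short circuit that prepares the state.

Generalized coherent states (GCSs) [4] provide one such family for each irreducible representation of a semisimple Lie algebra. For an algebra of dimension $M$, Somma [5] showed how to measure $\mathcal O(M^3\log(M/\delta)/\epsilon^2)$ copies of a GCS individually and obtain a circuit of $\mathcal O(M\log(M/\epsilon))$ simple unitaries. Before its final simplification, his copy bound also has a factor that depends on the representation. This factor is $j^2$ for a spin $j$.

The best copy bound known to us for general GCSs is $\mathcal O((D+\log(1/\delta))/\epsilon^2)$, where $D<M/2$ is the complex dimension of the manifold of GCSs. It was proved by West, Visnevskyi, Grinko and Larocca [6], who generalized a result for Gaussian states [7]. Their measurement is joint on all the copies. With single copies, the approach of Ref. [8] is linear in the number of circuit parameters up to logarithms, but takes exponential time. The polynomial-time methods of Refs. [9, 10] for pure fermionic Gaussian states use $\tilde{\mathcal O}(D^{3/2}/\epsilon^2)$ copies. For mixed Gaussian states, single-copy measurements are provably worse than joint ones [11].

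Here we show that joint measurements, and even adaptivity, give no advantage for GCSs at constant confidence, up to an absolute constant factor. This holds for all algebras and highest weights, with polynomial classical time.

Our method splits a GCS into states of fundamental representations. Learning these separately would not suffice, even with an optimal method for each. For $\mathfrak{su}(n)$ with every fundamental weight present, the parts have $\Theta(n^3)$ parameters in total, while $D=n(n-1)/2$. We instead estimate $2D$ common real coordinates, using estimators whose variance falls as the current guess improves. All these estimators read the same data.

Section II introduces GCSs and their fermionic form. Section III states the problem and our main results, which we derive in Sec. IV. Section V treats other kinds of access to the state. The technical proofs are in the appendices.

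## II. GENERALIZED COHERENT STATES

Let $\mathfrak h$ be a real semisimple Lie algebra of observables, of dimension $M$, acting irreducibly on a finite-dimensional space $\mathcal H$. Its complexification is $\mathfrak g$. The simply connected groups with algebras $i\mathfrak h$ and $\mathfrak g$ are $\mathcal K$ and $\mathcal G$. We fix a Cartan subalgebra (CSA) and operators $E_l^\pm$ for the positive roots $\alpha_l$. The nodes $r$ of the Dynkin diagram label the simple roots $\beta_r$ and the fundamental weights $\omega_r$. We use standard facts on representations from Ref. [12].

The highest-weight state $|\mathrm{hw}\rangle$ has weight $\lambda=\sum_r\lambda_r\omega_r$, and we set $\Lambda=\sum_r\lambda_r$. The GCSs are the states $k|\mathrm{hw}\rangle$ with $k\in\mathcal K$. Up to normalization and phase, which we ignore unless stated otherwise, $\mathcal G$ also maps GCSs to GCSs.

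We order the roots so that $E_l^-|\mathrm{hw}\rangle\ne0$ exactly for $l\le D$. The GCSs then form a manifold of complex dimension $D$. The rank of $\mathfrak h$ is at most $D$, because each path in the Dynkin diagram from a node with $\lambda_r>0$ gives such a root. Below, $C$ and $c$ are positive absolute constants that may change from line to line.

Call a simple ideal *small* if its rank is at most 8. All other simple ideals are classical. To each node $r$ we attach a *block* of fermionic modes, on which $\mathfrak g$ acts by quadratic operators, and a Gaussian highest-weight state $|\mathrm{hw}_r\rangle$ of weight $\omega_r$:

1. For a small ideal, take one fermion whose orbitals span the irreducible representation of highest weight $\omega_r$.
2. For the $r$-th node of a larger ideal, if it is not a spin node, take $r$ fermions in the first $r$ orbitals of the defining representation.
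3. For a spin node, take the spinor representation on Fock space, regarding $\mathfrak{so}(2n+1)$ as a subalgebra of $\mathfrak{so}(2n+2)$.

Each block has between $2$ and $CD$ modes. Highest weights add in tensor products, so there is an isometry $J$ that commutes with $\mathcal G$ and satisfies
$$J|\mathrm{hw}\rangle=\bigotimes_r|\mathrm{hw}_r\rangle^{\otimes\lambda_r}.$$
It maps every GCS to a product of $\Lambda$ pure Gaussian states.

Consider the space of linear combinations of creation and annihilation operators, with inner product $\langle v,w\rangle=\{v^\dagger,w\}$. The algebra $\mathfrak g$ acts faithfully on it by commutation. For $Y\in\mathfrak g$ and $g\in\mathcal G$, the symbols $\|Y\|$ and $\|g-1\|$ always denote operator norms in this action. The norm $\|Y\|$ is the maximum over the simple ideals, and on an ideal that is not small it is the norm in the defining representation.

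Let $P_\psi$ be the orthogonal projector onto the combinations that annihilate $J|\psi\rangle$. Then $\langle v,P_\psi w\rangle=\langle wv^\dagger\rangle_\psi$, and $g$ maps the range of $P_\psi$ to that of $P_{g\psi}$. We define $d(\psi,\phi)=\|P_\psi-P_\phi\|_2$, where $\|\cdot\|_2$ is the Frobenius norm.

If $\|P_\psi-P_\phi\|<1$, the Bloch–Messiah normal form [13] gives modes in each block for which $J|\phi\rangle$ is the vacuum and
$$J|\psi\rangle=\prod_j\Big(\sqrt{1-p_j}+\sqrt{p_j}\,a_{2j-1}^\dagger a_{2j}^\dagger\Big)J|\phi\rangle,\qquad d(\psi,\phi)^2=4\sum_jp_j.\tag{1}$$
The overlap is at least $1-\sum_jp_j$, so
$$\operatorname{dist}(\psi,\phi):=\min_\varphi\big\||\psi\rangle-e^{i\varphi}|\phi\rangle\big\|\le d(\psi,\phi).\tag{2}$$

## III. STATEMENT OF THE PROBLEM

As in Ref. [5], the algebra and $\lambda$ are known, and we receive copies of an unknown GCS $|\psi\rangle$. For $0<\epsilon,\delta\le1/3$, we must output *simple unitaries*
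$$U_k=\exp\big\{i\big(\xi_kE^+_{l(k)}+\xi_k^*E^-_{l(k)}\big)\big\},\qquad \xi_k\in\mathbb C,\tag{3}$$
such that $U_1\cdots U_K|\mathrm{hw}\rangle$ is within distance $\epsilon$ of $|\psi\rangle$, in the sense of Eq. (2), with probability at least $1-\delta$. Classical time counts arithmetic operations, disregarding roundoff.

**Theorem 1.** *For every $\mathfrak h$ and $\lambda$, the problem can be solved with $K=D$ using*
$$\mathcal O\Big(\frac{D+\log(1/\delta)}{\epsilon^2}+\sqrt D\,\log(1/\delta)\Big)\tag{4}$$
*copies, where the implied constant is absolute. Each copy is measured separately, with one of two fixed POVMs chosen in advance. The classical time is polynomial in $M$, $\Lambda$, $1/\epsilon$ and $\log(1/\delta)$.*

**Theorem 2.** *For every $\mathfrak h$ and $\lambda$ and every $\epsilon\le1/10$, any solution needs $\Omega((D+\log(1/\delta))/\epsilon^2)$ copies, even with joint measurements. If $\epsilon$ is small enough, depending on $\mathfrak h$ and $\lambda$, some GCSs require $K\ge D$.*

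Thus Eq. (4) is optimal whenever $\delta\ge e^{-\sqrt D}$ or $\epsilon\le D^{-1/4}$. We do not know whether its last term can be removed in general.

Our POVMs are more general than the projective measurements of Ref. [5]. They involve $J$, whose gate cost depends on how $\mathcal H$ is encoded and is not bounded here. Section V gives a result for the original measurements. We have not optimized the constants or the exponent of the classical time.

## IV. UNITARY OPERATIONS FOR GCSs

A first batch of copies gives a GCS $\psi_*$ that is close to $\psi$ in operator norm, although their overlap may still be very small. A second batch is measured once and then read repeatedly, with each pass halving the error bound. The final estimate is compiled into simple unitaries.

### A. Measurements and estimators

For a known GCS $\psi_*$, define
$$\mathcal U_\eta=\{e^X\psi_*:X\in\mathfrak g,\ \|X\|\le\eta\}.$$

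**Lemma 1.** *For any constant $\eta>0$, a fixed POVM on each of $\mathcal O(D+\sqrt D\log(1/\delta))$ copies yields, in polynomial time, a GCS $\psi_*$ such that $\psi\in\mathcal U_\eta$ with probability at least $1-\delta/2$.*

The proof is in Appendix A. On each copy of the second batch we apply $J$ and measure the occupations in every block, in an independent Haar-random Majorana basis. This is the measurement of fermionic classical shadows [14]. Call the outcome $y$.

The usual linear estimator $\hat P(y)$ has mean $P_\psi$ and covariance at most $CD$. Here "covariance at most $v$" means that every linear functional of unit norm has variance at most $v$. The next lemma trades this large variance for a small bias.

**Lemma 2.** *For every GCS $\phi$ and integer $\ell\ge2$ there is a Hermitian matrix $f_{\phi,\ell}(y)$, computable in polynomial time, with the following property. Suppose that $\|P_\psi-P_\phi\|<1$ and that $d=d(\psi,\phi)$ satisfies $1+d^2\le\ell$. Then $f_{\phi,\ell}$ has covariance at most $C\ell$, and*
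$$\|\mathbb Ef_{\phi,\ell}-(P_\psi-P_\phi)\|_2\le\Big(\|P_\psi-P_\phi\|+\frac{8(1+d^2)}{\ell}\Big)d.\tag{5}$$

Both statements are proved in Appendix B.

### B. Coordinates

Let $T$ be the tangent space of the manifold of projectors $P_\phi$ at $\psi_*$. It has real dimension $2D$. Let $\Pi$ be the orthogonal projection onto $T$, in the Frobenius inner product, and set
$$\zeta(\phi)=\Pi(P_\phi-P_{\psi_*}).$$
These coordinates can be inverted stably on $\mathcal U_\eta$.

**Lemma 3.** *There is an absolute constant $\eta>0$ such that $\|P_\psi-P_\phi\|\le1/160$ for all $\psi,\phi\in\mathcal U_{3\eta}$, and the following holds. Given $x\in T$ and $\sigma>0$, a deterministic polynomial-time algorithm finds $\mathsf A(x,\sigma)\in\mathcal U_{3\eta}$ such that*
$$\psi\in\mathcal U_\eta,\quad\|\zeta(\psi)-x\|_2\le\sigma\quad\Longrightarrow\quad d(\psi,\mathsf A(x,\sigma))\le10\sigma.$$

The proof is in Appendix C. We fix this $\eta$ from now on.

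### C. Precision and confidence levels

We use the mean estimator of Hopkins [15]. Take $N$ independent samples of a random vector in $\mathbb R^{2D}$ with covariance at most $v$, and let $1\le s\le cN$. In polynomial time, his estimator returns the mean to within
$$C\sqrt{v(D+s)/N}\tag{6}$$
with probability at least $1-e^{-s}$.

Condition on the first batch and assume $\psi\in\mathcal U_\eta$. The second batch has $N=\lceil C_1(D+\log(1/\delta))/\epsilon^2\rceil$ copies. Identify $T$ with $\mathbb R^{2D}$ and define
$$\sigma_j=2^{-j}\sqrt D,\qquad\mathcal L_j=\frac{\sigma_j}{\sqrt{2D}}\,\mathbb Z^{2D},\qquad s_j=c_1N\min(\sigma_j^2,1).$$
We choose $c_1$ small and then $C_1$ large, so that $s_j\ge D$ whenever $\sigma_j>\epsilon/20$. Rounding to $\mathcal L_j$ moves a point by at most $\sigma_j/2$. We construct points $x_j\in\mathcal L_j$ with
$$\|x_j-\zeta(\psi)\|_2\le\sigma_j.\tag{7}$$

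To obtain $x_0$, estimate the mean $\zeta(\psi)$ of $\Pi(\hat P(y)-P_{\psi_*})$ and round to $\mathcal L_0$. By Eq. (6), the estimate has error at most $\sigma_0/2$ except with probability $e^{-s_0}$. This gives Eq. (7) for $j=0$.

Given $x_j$, set $\phi=\mathsf A(x_j,\sigma_j)$ and $\ell=\lceil1280(1+100\sigma_j^2)\rceil$. Using all $N$ outcomes, estimate the mean of
$$\zeta(\phi)+\Pi f_{\phi,\ell}(y),\tag{8}$$
and round the result to $\mathcal L_{j+1}$. This is $x_{j+1}$.

First regard $x_j$ as a fixed lattice point that satisfies Eq. (7). By Lemmas 2 and 3, the mean of (8) is within
$$(1/160+1/160)\,10\sigma_j=\sigma_j/8$$
of $\zeta(\psi)$, and its covariance is at most $C(1+\sigma_j^2)$. For small $c_1$, Eq. (6) bounds the statistical error by $\sigma_j/8$, except with probability $e^{-s_j}$. Rounding adds at most $\sigma_j/4$. Hence Eq. (7) holds for $j+1$.

The actual $x_j$ depends on the data. We therefore take a union bound over all points of $\mathcal L_j$ that satisfy Eq. (7), in the spirit of Le Cam's local entropy method [16]. Their lattice cells lie in a ball of radius $3\sigma_j/2$, so their number is at most
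$$(9\pi D/2)^D/D!\le(9\pi e/2)^D<e^{4D}.$$
This count does not grow with $j$, and $\phi$ depends on the second batch only through $x_j$.

We stop at the first $j$ with $\sigma_j\le\epsilon/20$. There are $\mathcal O(\log2D)$ steps with $\sigma_j\ge1$, and in the later steps $s_j$ changes by a factor of 4 each time. The total failure probability is therefore at most
$$C\log(2D)\exp\big(4D-c_1N\epsilon^2/400\big)\le\delta/2$$
for large $C_1$. By Lemma 3 and Eq. (2), the final GCS $\mathsf A(x_j,\sigma_j)$ is within distance $\epsilon/2$ of $\psi$.

### D. Simple unitaries

The estimate has the form $g|\mathrm{hw}\rangle$ with $g\in\mathcal G$ known. We compile it with the classical Bott–Samelson factorization [17], which we recall in algorithmic form.

Multiply $g$ on the left by $e^X$, with $X$ uniformly random in a ball of $i\mathfrak h$ small enough that the state moves by at most $\epsilon/2$. Almost surely $g$ is then in the open Bruhat cell. Gaussian elimination in the adjoint representation gives $g|\mathrm{hw}\rangle\propto u|\mu\rangle$. Here $u$ is in the group generated by the raising operators, and $|\mu\rangle$ is the lowest-weight state.

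Suppose more generally that the state is $u|\mu\rangle$, with $\mu\ne\lambda$ in the Weyl orbit of $\lambda$. Choose a simple root $\beta$ with $(\mu,\beta)<0$. Write $u=u'e^{zE_\beta^+}$, where $u'$ is in the subgroup generated by the other positive roots. That subgroup is normalized by the $SU(2)$ of $\beta$.

The state $|\mu\rangle$ has lowest weight for this $SU(2)$, so $e^{zE_\beta^+}|\mu\rangle$ is a spin coherent state. It is thus proportional to $U|\mu'\rangle$, where $\mu'$ is the reflection of $\mu$ in $\beta$, and $U$ is a simple unitary determined by $z$. Then
$$u|\mu\rangle\propto U\,(U^{-1}u'U)\,|\mu'\rangle,$$
and we continue with $U^{-1}u'U$ and $\mu'$. Each step reduces by one the number of positive roots $\alpha$ with $(\mu,\alpha)<0$, and this number starts at $D$. After $D$ steps we reach $|\mathrm{hw}\rangle$. This completes the proof of Theorem 1.

### E. Lower bounds

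We prove Theorem 2 with the moment argument for pure states [18]. The Gaussian case of the copy bound is in Ref. [7].

Let $\Pi_N$ project onto the irreducible representation of highest weight $N\lambda$ in $\mathcal H^{\otimes N}$. For a uniformly random GCS, the average of $|\psi\rangle\langle\psi|^{\otimes N}$ is $\Pi_N/\operatorname{Tr}\Pi_N$. Since $\Pi_{N+k}\le\Pi_N\otimes1$, any pure estimate $\hat\psi$ obtained from $N$ copies satisfies
$$\mathbb E|\langle\hat\psi|\psi\rangle|^{2k}\le\frac{\operatorname{Tr}\Pi_N}{\operatorname{Tr}\Pi_{N+k}}=\prod_{l=1}^D\frac{N+c_l}{N+k+c_l}.$$
The equality is Weyl's dimension formula, with $c_l=(\varrho,\alpha_l)/(\lambda,\alpha_l)$ and $\varrho$ the Weyl vector. Each $c_l$ is less than the Coxeter number of its ideal, which is at most $4D$.

Taking $k=N+4D$ gives $\frac23(1-\epsilon^2)^{N+4D}\le2^{-D}$. For $\epsilon\le1/10$, this implies $N\ge0.24D/\epsilon^2$.

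A solution must also distinguish two GCSs at distance $3\epsilon$. Helstrom's bound gives $(1-9\epsilon^2/2)^{2N}\le4\delta(1-\delta)$, and so $N=\Omega(\log(1/\delta)/\epsilon^2)$.

Finally, the unitaries (3) for one root form the image of a two-dimensional sphere. The states reached with fewer than $D$ of them form a compact set of measure zero in a manifold of real dimension $2D$. Some GCS is at positive distance from that set. This proves Theorem 2.

## V. APPLICATIONS TO OTHER KINDS OF ACCESS

Once a constant precision has been reached, the measurements can be much simpler. They can also be fewer if the black box that prepares the state is a unitary $\mathcal B$ on $\mathcal H$, with $\mathcal B|\mathrm{hw}\rangle=|\psi\rangle$, whose inverse is available.

**Theorem 3.** *There is an absolute constant $\theta_0>0$ with the following property. If a GCS within distance $\theta_0$ of $\psi$ is known, the problem can be solved with $K=D$, in polynomial classical time, using either of the following.*

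*(a) $\mathcal O((D+\log(1/\delta))/\epsilon^2)$ copies, each measured projectively with an observable in $\mathfrak h$. Only $\mathcal O(\log(1/\epsilon))$ different observables are used, and they are chosen adaptively.*

*(b) $\mathcal O((D+\log(1/\delta))/\epsilon)$ uses of $\mathcal B$ and $\mathcal B^\dagger$.*

*For $\epsilon$ below an absolute constant, $\Omega(D/\epsilon)$ such uses are necessary.*

The proof is in Appendix D. The initial GCS for (a) can come from the method of Ref. [5], run at constant precision. All measurements are then of the kind allowed there, and the coefficient of $1/\epsilon^2$ falls from $M^3\log(M/\delta)$ to the optimal $D+\log(1/\delta)$.

The initial GCS for (b) can come from Theorem 1. At constant confidence, the number of uses is then $\Theta(D/\epsilon)$ for every algebra and representation. For unstructured pure states, where $D=\dim\mathcal H-1$, this scaling was obtained up to logarithms in Ref. [19].

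## APPENDIX A: THE FIRST BATCH

For each node choose $Z_r$ in the CSA with $\beta_r(Z_r)=1$ and $\beta_{r'}(Z_r)=0$ for $r'\ne r$. For the long node of a symplectic ideal, use twice this element. Set
$$Z=\sum_{r:\lambda_r>0}Z_r,\qquad F_\psi=kZk^{-1}\quad\text{for }|\psi\rangle=k|\mathrm{hw}\rangle.$$
The centralizer of $Z$ in $\mathcal K$ is the stabilizer of the ray of $|\mathrm{hw}\rangle$. Hence $F_\psi$ and $\psi$ determine each other.

**Estimating $F_\psi$.** We find $\hat F\in\mathfrak h$ with $\|\hat F-F_\psi\|\le\theta$, for any given constant $\theta$. We use one block for each node with $\lambda_r>0$. In each ideal we divide these blocks into a bounded number of groups, and estimate the contribution of each group with failure probability $\delta'=c\delta/D$. All groups are measured on every copy. The net arguments below are standard [20].

*Small ideals.* Here $kZ_rk^{-1}$ is a fixed linear function of a density matrix of bounded dimension. An informationally complete POVM and Hoeffding's inequality require $\mathcal O(\log(1/\delta'))$ copies.

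*Spin nodes.* A block of $m$ modes has $m^2=\mathcal O(D)$. Its projector $P$ gives $kZ_rk^{-1}$, which is $\pm(P-\frac12)$ or, in odd dimension, a compression of $\pm(2P-1)$. We use the random Majorana basis and the estimator $(2m-1)\Gamma_y$ of the covariance matrix $\Gamma$, where $\Gamma_y$ is that of the observed Gaussian state.

For a real unit vector $u$, the vector $w=\Gamma_y^Tu$ lies on the unit sphere of $u^\perp$. Its marginal POVM is $(1+i\gamma_u\gamma_w)\,dw$, so its density is at most 2. For any unit $v$, the variable $(2m-1)u^T\Gamma_yv$ is therefore sub-Gaussian with variance parameter $\mathcal O(m)$, and its mean is $u^T\Gamma v$. A net over $u$ and $v$ shows that $\mathcal O(m(m+\log(1/\delta')))$ copies suffice.

*Other nodes.* Let $n$ be the dimension of the defining representation, and group the nodes with $r\le n/2$. For $\mathfrak{su}(n)$ the remaining nodes form a second group, treated in the dual representation. Let $q$ be the largest $r$ in the group. Counting the roots $e_a-e_b$ for $\mathfrak{su}(n)$, or $e_a+e_b$ otherwise, with $a\le q$, gives $qn=\mathcal O(D)$.

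The blocks hold Slater determinants of nested subspaces of $\mathbb C^n$. Let $Q$ be the sum of the projectors onto these subspaces. The contribution to $F_\psi$ is the traceless part of $Q$ for $\mathfrak{su}(n)$. In the other cases it is $Q$ minus its transpose with respect to the invariant bilinear form. It thus suffices to estimate $Q$.

The product of the blocks lies in a polynomial irreducible representation of $U(n)$ whose diagram has $q$ rows. By Howe duality [12], this embeds in the bosonic Fock space of $\mathbb C^n\otimes\mathbb C^q$. We apply this embedding and heterodyne detection, a measurement also studied in Ref. [11]. The outcome is a matrix $W\in\mathbb C^{n\times q}$.

Fix a unit $u\in\mathbb C^n$. The number of bosons in the $q$ modes $u\otimes e_a$ has the law of the total occupation of the orbital $u$ in the blocks. It is a sum of at most $q$ independent Bernoulli variables, with mean $u^\dagger Qu$. Given $j$ such bosons, $\|u^\dagger W\|^2$ is a sum of $q+j$ independent unit exponentials.

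Thus $WW^\dagger-q$ has mean $Q$, and $\|u^\dagger W\|^2$ is distributed as a sum of at most $2q$ independent variables of bounded subexponential norm. Bernstein's inequality and a net over $u$ show that $\mathcal O(q(n+\log(1/\delta')))$ copies suffice.

Since $m,q=\mathcal O(\sqrt D)$, all three counts are $\mathcal O(D+\sqrt D\log(1/\delta))$.

**Rounding to a GCS.** Write $\hat F=\hat k\hat Z\hat k^{-1}$ with $\hat Z$ dominant. The diagonalization procedure of Refs. [5, 21] does this in polynomial time, up to a change in $\hat F$ that we absorb in $\theta$. Set $\psi_*=\hat k|\mathrm{hw}\rangle$.

The map from an observable to its dominant conjugate does not increase distances. To see this, perturb a segment so that it avoids the nonregular elements, which have codimension 3. Along it, the derivative of the dominant conjugate is a torus average of a conjugate of the velocity, so its norm is no larger. Hence $\|\hat Z-Z\|\le\theta$ and $\|F_{\psi_*}-F_\psi\|\le2\theta$.

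Now let $F$ and $F'$ be conjugates of $Z$, with $E=F'-F$ of small norm $\vartheta$. Since $e^{2\pi iZ}$ is central, $e^{2\pi iF}=e^{2\pi iF'}$, and $E_\tau=e^{i\tau F}Ee^{-i\tau F}$ has period $2\pi$. The Dyson series of $e^{-2\pi iF}e^{2\pi iF'}=1$ shows that the average $\bar E$ of $E_\tau$ has norm at most $C\vartheta^2$. Integration by parts gives
$$X:=-\frac{i}{2\pi}\int_0^{2\pi}\tau E_\tau\,d\tau\in i\mathfrak h,\qquad[X,F]=E-\bar E,\qquad\|X\|\le\pi\vartheta.$$
It follows that $\|e^XFe^{-X}-F'\|\le C\vartheta^2$. Repeat this step, and combine the exponentials by the Baker–Campbell–Hausdorff (BCH) formula. The limit is an element $e^X$ that conjugates $F$ to $F'$, with $\|X\|\le C\vartheta$. Thus $\psi\in\mathcal U_{C\theta}$, which proves Lemma 1.

## APPENDIX B: ESTIMATORS NEAR A KNOWN STATE

The blocks give independent outcomes, so we first consider a single block of $m\ge2$ modes, in an arbitrary state $\rho$.

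**The linear estimator [14].** For $O=\sum_{a<b}o_{ab}\,i\gamma_a\gamma_b$ with real $o_{ab}$, let $\hat O$ be $2m-1$ times its expectation in the observed Gaussian state. Condition on the random Majorana basis up to order, and expand $O$ in that basis. The measured pairs then form a uniformly random perfect matching. It contains a given pair with probability $1/(2m-1)$, and two given disjoint pairs with probability $1/((2m-1)(2m-3))$.

With $|o|^2=\sum_{a<b}o_{ab}^2$, we obtain $\mathbb E\hat O=\langle O\rangle_\rho$ and
$$\mathbb E\hat O^2=(2m-1)|o|^2+\frac{2m-1}{2m-3}\big(\langle O^2\rangle_\rho-|o|^2\big)\le5m|o|^2,\tag{B1}$$
since $O^2\le m|o|^2$. This proves the claim about $\hat P$.

**Definition of $f$.** Take the block state of $\phi$ as the vacuum, with number operator $\hat n$. For $A=\sum_{i<j}A_{ij}a_ia_j$, with $A_{ij}$ antisymmetric, write $|A|^2=\sum_{i<j}|A_{ij}|^2$. We define an estimator $\hat A$ that is linear in $A$. If $m\le\ell$, it is the linear estimator.

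If $m>\ell$, regard the measurement as sequential. Let $b$ be the annihilation operator of the first measured mode, exchanging $b$ and $b^\dagger$ if that mode is found occupied. The POVM of this step is $2bb^\dagger\,db$, with $db$ uniform. The rest is the same measurement on the other $m-1$ modes.

Because $b^2=0$, there are orthonormal modes $a_1,a_2$ of the vacuum with
$$b=\sqrt t\,a_1+\sqrt{1-t}\,a_2^\dagger.$$
Under $db$, the pair $(a_1,a_2)$ is uniform and independent of $t$. Moreover, $2t-1$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{2m-1}$. Writing $\mathbb E_0$ for averages under $db$, we have
$$\mathbb E_0t=\frac12,\qquad\mathbb E_0[2t(4t-1)]=1+\frac2{2m-1}.\tag{B2}$$

Complete $a_1,a_2$ to a basis of modes. The unmeasured modes are $a_2'=\sqrt t\,a_2-\sqrt{1-t}\,a_1^\dagger$ and $a_3,\dots,a_m$. We take their vacuum as the new reference, with number operator $\hat n'$. In this basis, set
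$$A'=\sum_{3\le i<j}A_{ij}a_ia_j+2\sqrt t\sum_{j\ge3}A_{2j}a_2'a_j.$$
This operator does not depend on the completion. We define $\hat A$ recursively as the estimator of $A'$ on the remaining modes.

With $n_i=a_i^\dagger a_i$, we have
$$bb^\dagger=t(1-n_1)+(1-t)n_2+\sqrt{t(1-t)}\,(a_1a_2+a_2^\dagger a_1^\dagger).\tag{B3}$$
On modes 1 and 2, this projects onto the span of two vectors. One is the new vacuum $(\sqrt t+\sqrt{1-t}\,a_2^\dagger a_1^\dagger)|0\rangle$. The other is $a_2^\dagger|0\rangle$, in which $a_2'$ is occupied. For a Fock state with occupied set $S$, the vector $bb^\dagger|S\rangle$ therefore has $\hat n'=|S|-2$ if $\{1,2\}\subset S$, and $\hat n'=|S|$ otherwise.

**The mean.** We claim that
$$\mathbb E\hat A=\langle A\,c_m(\hat n)\rangle_\rho,\qquad1-\frac{4n}{\ell}\le c_m(n)\le1\quad(2\le n\le m).\tag{B4}$$
For $m\le\ell$ this holds with $c_m=1$. For $m>\ell$, induction shows that $\mathbb E\hat A$ is the expectation of
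$$\mathcal T(A)=\mathbb E_0\big[2bb^\dagger A'c_{m-1}(\hat n')\big].$$
The map $\mathcal T$ is linear and $U(m)$-equivariant, so $\mathcal T(A)$ lowers $\hat n$ by two. By Pieri's rule, $\wedge^n\mathbb C^m$ occurs once in $\wedge^2\mathbb C^m\otimes\wedge^{n-2}\mathbb C^m$. Hence $\mathcal T(A)=Ac_m(\hat n)$ for some scalars $c_m(n)$.

The number $c_m(n)$ is the average of $\langle S|(a_ia_j)^\dagger\mathcal T(a_ia_j)|S\rangle$ over $|S|=n$ and $\{i,j\}\subset S$. For each $b$ this average is a normalized trace, so we may compute it in the basis adapted to $b$. By Eq. (B3), the terms are as follows.

| $S\cap\{1,2\}$ | $i,j\ge3$ | $i\le2$ |
|---|---|---|
| $\emptyset$ | $2t\,c_{m-1}(n)$ | does not occur |
| $\{1\}$ | $0$ | $0$ |
| $\{2\}$ | $2c_{m-1}(n)$ | $4t\,c_{m-1}(n)$ |
| $\{1,2\}$ | $2(1-t)c_{m-1}(n-2)$ | $0$ |

The two middle rows are equally frequent, and $\mathbb E_0t=1/2$. Thus
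$$c_m(n)=\Big(1-\frac{\binom n2}{\binom m2}\Big)c_{m-1}(n)+\frac{\binom{n-2}2}{\binom m2}\,c_{m-1}(n-2),$$
where terms with zero coefficient are omitted. The coefficients are nonnegative and sum to $1-(2n-3)/\binom m2$. Since $\sum_{k>\ell}1/\binom k2=2/\ell$, Eq. (B4) follows.

**The second moment.** We claim that
$$\mathbb E|\hat A|^2\le C\ell\,|A|^2\,\big\langle e^{C(\hat n+1)/\ell}\big\rangle_\rho.\tag{B5}$$
Conjugation by $e^{i\varphi\hat n}$ changes $A$ only by a phase. The left side of Eq. (B5) is therefore the expectation of an operator that commutes with $\hat n$. It suffices to bound it by $C\ell|A|^2e^{C(n+1)/\ell}$ for states supported on $\hat n\le n$. This support condition is preserved at each step, by the remark after Eq. (B3).

Let $R_i=\sum_j|A_{ij}|^2$. Then
$$\Delta:=|A'|^2-|A|^2=-R_1+(4t-1)(R_2-|A_{12}|^2).$$
Averaging over the phase of $a_1$ removes the last term of Eq. (B3), so
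$$\mathbb E\Delta=\mathbb E_0\big[\Delta\,\big(2t-2t\langle n_1\rangle_\rho+2(1-t)\langle n_2\rangle_\rho\big)\big].$$
We have $\mathbb E_0R_i=2|A|^2/m$. By Eq. (B2), $\mathbb E_0[2t\Delta]\le C|A|^2/m^2$.

For the other terms, use $|\Delta|\le R_1+3R_2$. The quantities $R_i$ and $\langle n_i\rangle_\rho$ are nonnegative Hermitian forms in a uniform unit vector of $\mathbb C^m$, with traces $2|A|^2$ and at most $n$. Their root mean squares are at most $C|A|^2/m$ and $Cn/m$. The Cauchy–Schwarz inequality now gives
$$\mathbb E|A'|^2\le\big(1+C(n+1)/m^2\big)|A|^2.$$
We multiply these factors down to $\ell$ modes and apply Eq. (B1) to the Hermitian and anti-Hermitian parts of the last operator. This proves Eq. (B5).

**Proof of Lemma 2.** Write $P=P_\phi$ and $P^\perp=1-P$. The entries of $B=P^\perp P_\psi P+PP_\psi P^\perp$ are the expectations $\langle a_ia_j\rangle_\psi$ and their conjugates. Define $f_{\phi,\ell}$ by replacing these with their estimators in every block.

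For the state (1), $\hat n$ is twice a sum of independent Bernoulli variables with means $p_j$. So $\langle e^{C\hat n/\ell}\rangle\le\exp(C'd^2/\ell)$. Equation (B5) and the independence of the blocks give the covariance bound.

In the basis of Eq. (1), both $\langle a_ia_j\rangle$ and $\langle a_ia_jc_m(\hat n)\rangle$ vanish unless $\{i,j\}$ is one of the pairs. For a pair, the second equals the first times the mean of $c_m(\hat n)$ given that this pair is occupied. By Eq. (B4), the relative error is at most $4(2+d^2/2)/\ell$. Since $\|B\|_2\le d$,
$$\|\mathbb Ef_{\phi,\ell}-B\|_2\le8(1+d^2)d/\ell.$$
Finally, $P_\psi-P=B+(1-2P)(P_\psi-P)^2$, and the last term has Frobenius norm at most $\|P_\psi-P\|d$. This proves Eq. (5).

## APPENDIX C: INVERTING THE COORDINATES

The derivative of $P_{e^{\tau Y}\phi}$ at $\tau=0$ is
$$\dot P_\phi(Y)=P_\phi^\perp YP_\phi+\text{h.c.},$$
and $T=\dot P_{\psi_*}(\mathfrak g)$.

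Let $\|g-1\|\le1/2$, $P=P_\phi$ and $Q=P_{g\phi}$. Then $\|Q-P\|\le\|g-1\|$, which gives the first claim of Lemma 3 for small $\eta$. Since $Q^\perp gP=0$ and $P^\perp g^{-1}Q=0$,
$$Q^\perp gYg^{-1}Q=(Q^\perp g)\,(P^\perp YP)\,(g^{-1}Q).$$
The outer factors differ from $P^\perp$ and $P$ by at most $C\|g-1\|$. Therefore
$$\|\dot P_{g\phi}(gYg^{-1})-\dot P_\phi(Y)\|_2\le C\|g-1\|\,\|\dot P_\phi(Y)\|_2.\tag{C1}$$

Let $\phi\in\mathcal U_{3\eta}$, $\|Y\|\le7\eta$ and $\phi'=e^Y\phi$. Equation (C1) at $\psi_*$ shows that $\dot P_\phi(Y)$ is within relative error $C\eta$ of $T$. Integrating Eq. (C1) along $g=e^{\tau Y}$ shows that $P_{\phi'}-P_\phi$ is within relative error $C\eta$ of $\dot P_\phi(Y)$. For small $\eta$, it follows that
$$\|\zeta(\phi')-\zeta(\phi)-\Pi\dot P_\phi(Y)\|_2\le\tfrac1{10}\|\zeta(\phi')-\zeta(\phi)\|_2,\tag{C2}$$
$$d(\phi',\phi)\le2\|\zeta(\phi')-\zeta(\phi)\|_2.\tag{C3}$$
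By the BCH formula, any two points of $\mathcal U_{3\eta}$ are related by such a $Y$.

The algorithm keeps $\phi=e^X\psi_*$ with $\|X\|\le3\eta$, and starts at $X=0$. In each step it minimizes
$$h(Y)=\|\zeta(\phi)+\Pi\dot P_\phi(Y)-x\|_2\quad\text{over }Y\in\mathfrak g\text{ with }\|X+Y\|\le2\eta,$$
to additive accuracy $\sigma$. This is a convex program over a norm ball, which the ellipsoid method solves in polynomial time. The algorithm then replaces $X$ by $\log(e^Ye^X)$. The new norm is at most $2\eta+C\eta^2\le3\eta$.

Suppose that $\psi=e^{X_\psi}\psi_*$, with $\|X_\psi\|\le\eta$ and $\|\zeta(\psi)-x\|_2\le\sigma$. Let $u$ and $u'$ be the values of $\|\zeta(\phi)-\zeta(\psi)\|_2$ before and after a step.

The element $Y_\psi=\log(e^{X_\psi}e^{-X})$ is feasible, since $\|X+Y_\psi\|\le\eta+C\eta^2$. By Eq. (C2), $h(Y_\psi)\le\sigma+u/10$. Applying Eq. (C2) also to the chosen $Y$ gives
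$$u'\le3\sigma+\frac u{10}+\frac{u+u'}{10},\qquad\text{so}\qquad u'\le\frac{10}3\sigma+\frac29u.$$
Initially $u\le C\sqrt{D\Lambda}$. After $\mathcal O(\log(2+D\Lambda/\sigma))$ steps, $u\le5\sigma$, and Eq. (C3) gives $d(\phi,\psi)\le10\sigma$. This proves Lemma 3.

## APPENDIX D: REFINEMENT FROM CONSTANT PRECISION

Here we keep track of phases. For $l\le D$, let $|l\rangle$ be the normalized vector $E_l^-|\mathrm{hw}\rangle$. These vectors have distinct weights $\lambda-\alpha_l$. For $z\in\mathbb C^D$, define
$$|z\rangle=\sum_lz_l|l\rangle,\qquad X_z=\sum_l\frac{z_lE_l^--z_l^*E_l^+}{\|E_l^-|\mathrm{hw}\rangle\|},$$
so that $X_z|\mathrm{hw}\rangle=|z\rangle$.

**Local geometry.** In a Chevalley basis the denominators are at least 1. Bounding the operator norm by the Frobenius norm in the defining representation, or using finiteness for small ideals, gives $\|X_z\|\le C|z|$.

Relative to the vacuum $J|\mathrm{hw}\rangle$, the operator $X_z$ has the form $A^\dagger-A+B$. Here $A$ is a pair annihilator with $|A|=|z|$, and $B$ conserves particle number and has one-particle norm at most $\|X_z\|$. Since $J|w\rangle$ has two particles,
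$$\|X_zX_w|\mathrm{hw}\rangle\|\le C|z||w|.\tag{D1}$$

The curves $e^{\tau(i\varphi+X_z)}|\mathrm{hw}\rangle$ realize every tangent vector of the manifold $\mathcal K|\mathrm{hw}\rangle\subset\mathcal H$. By Eq. (D1) and homogeneity, its second fundamental form is bounded by $C$. A compact submanifold with this property is locally a graph over a ball of radius $c$ in its tangent space, with bounded first and second derivatives. We thus obtain unit GCS vectors
$$|\psi_z\rangle=|\mathrm{hw}\rangle+|z\rangle+|\Xi(z)\rangle,\qquad|z|\le c,\tag{D2}$$
with real overlap with $|\mathrm{hw}\rangle$. The remainder $\Xi$ is orthogonal to all $|l\rangle$, vanishes to first order at 0, and has second derivative bounded by $C$.

Every GCS within a small constant distance of $|\mathrm{hw}\rangle$ has this form, up to a phase. Indeed, for strictly dominant $H$, the normalized path $e^{\tau H}|\psi\rangle$ tends to $|\mathrm{hw}\rangle$ with increasing overlap, so it stays on the same local sheet.

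**Proof of (a).** Each round improves a distance bound $\theta\le\theta_0$ to $\theta/2$. Rotate so that the current estimate is $|\mathrm{hw}\rangle$. Then $\psi=\psi_z$ with $|z|\le\theta$. For $|w|\le2\theta$, Eqs. (D1) and (D2) give
$$e^{-X_w}|\psi\rangle=|\mathrm{hw}\rangle+|z-w\rangle+\mathcal O(\theta^2).$$
Measure $e^{X_w}He^{-X_w}$, where $H$ is a generic element of the CSA. Let $p_l$ be the probability of the weight $\lambda-\alpha_l$. The vector $(\sqrt{p_l})_l$ is within $C\theta^2$ of $(|z_l-w_l|)_l$ in Euclidean norm.

For $N$ samples from a distribution $p$ on $k$ outcomes, the empirical distribution satisfies $\mathbb E\exp(\frac N2\mathrm{KL}(\hat p\|p))\le2^{k-1}$ [22]. Hence
$$\|\sqrt{\hat p}-\sqrt p\|^2\le\mathrm{KL}(\hat p\|p)\le2(k+s)/N\tag{D3}$$
except with probability $e^{-s}$. We merge the remaining outcomes so that $k\le D+2$. For any constant $\kappa>0$, and $\theta_0$ small enough, $\mathcal O((D+s)/\theta^2)$ copies then give $(|z_l-w_l|)_l$ to within $\kappa\theta$.

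Take $w=0$ and call the estimate $u$. Then take $w=u$ and $w=iu$, and call the estimates $v$ and $v'$. Define the real and imaginary parts of $\hat z_l$ as
$$u_l-\frac{v_l^2}{2u_l}\qquad\text{and}\qquad u_l-\frac{v_l'^2}{2u_l},$$
each clipped to $[-u_l,u_l]$. If $u_l=0$, set $\hat z_l=0$.

Let $e_l$ be the largest of the three errors in coordinate $l$. If $u_l\le e_l$, both $z_l$ and $\hat z_l$ are $\mathcal O(e_l)$. Otherwise the identity
$$2u_l\operatorname{Re}z_l=|z_l|^2+u_l^2-|z_l-u_l|^2$$
bounds the error in the real part by $6e_l$, and the imaginary part is the same. So $|\hat z-z|\le C\kappa\theta$. For small $\kappa$ and $\theta_0$, the GCS $e^{X_{\hat z}}|\mathrm{hw}\rangle$ is within $\theta/2$ of $\psi$.

In the round that is $j$ steps before the last, take $s=\log(C/\delta)+j$. There $\theta=\Theta(2^j\epsilon)$, so the failure probabilities and the costs sum to the stated bounds. Section IV D gives the circuit.

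**Proof of (b).** We combine the same rounds with amplitude amplification [23], as in the iterative refinement of Ref. [24]. The angle $\varphi$ between $e^{-X_w}|\psi\rangle$ and the ray of $|\mathrm{hw}\rangle$ is at most $C\theta$. Choose an odd $q=\Theta(1/\theta)$ with $qC\theta\le1$. With $q$ uses of $\mathcal B$ and $\mathcal B^\dagger$, and reflections about $|\mathrm{hw}\rangle$, we replace $\varphi$ by $q\varphi$. The direction of the component orthogonal to $|\mathrm{hw}\rangle$ is unchanged.

Let $x$ and $x'$ list the square roots of the probabilities of the outcomes other than $\lambda$, before and after amplification. Then $|x'|\le\sin1$ and
$$x=\frac{x'}{|x'|}\,\sin\frac{\arcsin|x'|}{q}.$$
This map has Lipschitz constant $C/q$ on the ball $|x'|\le\sin1$. We estimate $x'$ from $\mathcal O(D+s)$ runs, using Eq. (D3), and project the estimate onto that ball. This gives $x$ to within $\kappa\theta/2$. A round costs $\mathcal O((D+s)/\theta)$ uses, and summing over the rounds proves (b).

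**The lower bound.** We use the adversary method [25]. Let $\theta$ be a large constant times $\epsilon$. For $b\in\{\pm1\}^D$, let $\psi^b$ be the state (D2) at $z=\theta b/\sqrt D$. Let $\chi^b$ be the normalized sum $|\mathrm{hw}\rangle+|\psi^b\rangle$. Then
$$\mathcal B^b=2|\chi^b\rangle\langle\chi^b|-1$$
is its own inverse and prepares $\psi^b$. Write $b^l$ for $b$ with bit $l$ flipped, and set $\Delta_{b,l}=\chi^b-\chi^{b^l}$.

By Eq. (D2), $\Delta_{b,l}=2\theta b_l\,\partial_l\chi/\sqrt D+\mathcal O(\theta^2/D)$, with the derivatives taken at the point labeled by $b$. The matrix with columns $\Delta_{b,1},\dots,\Delta_{b,D}$ therefore has norm at most $C\theta/\sqrt D$. For any unit vector $\Phi$ of the system and an ancilla, it follows that
$$\sum_l\|\langle\Delta_{b,l}|\Phi\rangle\|\le C\theta.\tag{D4}$$

Let $\Phi^b$ be the purified state of an algorithm that uses $\mathcal B^b$. Define $W=\mathbb E_b\sum_l|\langle\Phi^b|\Phi^{b^l}\rangle|$, with $b$ uniform. Initially $W=D$. We have
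$$\mathcal B^b-\mathcal B^{b^l}=2|\Delta_{b,l}\rangle\langle\chi^{b^l}|+2|\chi^b\rangle\langle\Delta_{b,l}|.$$
So one use changes a term of $W$ by at most
$$2\|\langle\Delta_{b,l}|\mathcal B^b\Phi^b\rangle\|+2\|\langle\Delta_{b,l}|\Phi^{b^l}\rangle\|.$$
Substitute $b\to b^l$ in the second part and apply Eq. (D4). This shows that $W$ changes by at most $C\theta$.

An estimate within distance $\epsilon$ determines all but a tenth of the bits, by our choice of $\theta$. The average probability of error per bit is thus at most $1/3+1/15=0.4$. Helstrom's bound and concavity give $W\le2\sqrt{0.24}\,D<0.98D$ at the end. Hence $\Omega(D/\epsilon)$ uses are necessary, which completes the proof of Theorem 3.
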